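# Emergent inhibition in superposition: from discarded features to adaptive thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A network in superposition filters the crosstalk between features with a threshold, and the threshold it needs depends on how many features are active. In Anthropic's toy model of superposition, a feature is usually taken to be either represented or discarded with a vanishing vector. Here we show that when the number of active features fluctuates on the scale of its mean $\bar E$, optimal models use a third option. They discard a vanishing fraction of the features and use the vectors of those features to inhibit the rest, so that the threshold follows the activity. For $n$ exchangeable features and width $m$, we determine the optimal loss over all weights and biases, with its leading constant, in a sparse limit. For beta-binomial activity, inhibition lowers the loss by a factor of order up to $\log(n/\bar E)$. It persists up to a critical width of order $\bar E^2\log^2(n/\bar E)$, where it disappears continuously. Between $\bar E^2$ and this width, the loss decays as $m^{-1/2}$ instead of $m^{-1}$, and the longest vectors in the model belong to discarded features. For power-law activity, the $m^{-1/2}$ law extends over polynomially wide ranges of $m$. The proofs use no symmetry ansatz and no Gaussian approximation.

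## 1 Introduction

Neural networks can store more features than they have dimensions by giving the features overlapping vectors (Elhage et al., 2022). Each active feature then perturbs the readout of the others. A negative bias followed by a ReLU removes this crosstalk from inactive features, at the price of distorting the active ones. This price governs how the loss scales with the width (Cowsik et al., 2024; Liu et al., 2025).

Guo, Liu and Gore (2026) describe the resulting trade-off with two groups of features: represented features share a common norm, and discarded features have zero vectors. For independent features, their approximation and experiments give full representation above a width of order $\bar E\log(n/\bar E)$, followed by a loss proportional to $1/m$. They also study exchangeable features whose active number $E$ is beta-binomial. They find that its variance raises the loss and delays the transition, and they compute the correction for small variance. When the fluctuations are comparable to $\bar E$, however, no single threshold suits all inputs, and the architecture has no normalization layer to supply a variable one. We therefore ask: **Can a model in superposition adapt its threshold to the number of active features, and what must it give up to do so?**

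We show that it can, and that it must give up features. With tied weights, the overlaps within any set of features have a nonnegative sum, so the represented features cannot collectively inhibit themselves. Discarded features can inhibit them, because discarded outputs are switched off anyway. We reduce the optimization over all weights to two scalars, the number of inhibitory features and their strength. This gives the optimal loss, a new scaling regime, and a phase transition at a width quadratic in $\bar E$.

## 2 Toy model

The model has weights $W=(w_1\ \dots\ w_n)\in\mathbb R^{m\times n}$ and biases $b\in\mathbb R^n$. Its output and loss are

$$
y=[W^TWx+b]_+,\qquad \mathcal L_i=\mathbb E(y_i-x_i)^2,\qquad \mathcal L=\frac1n\sum_i\mathcal L_i .
$$

We write $\mathcal L_{\rm opt}=\inf_{W,b}\mathcal L$.

The input is $x_i=u_iv_i$. The strengths $v_i$ are i.i.d. and independent of everything else. Their law is fixed, nonnegative and bounded, with a bounded density, mean $1$ and variance $\sigma_v^2$. Put

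$$
\mu=1+\sigma_v^2,\qquad \rho=\sigma_v^2/\mu .
$$

The usual choice $v\sim\mathcal U[0,2]$ has $\mu=4/3$ and $\rho=1/4$.

Let $p=\bar E/n$. Each input has a random **load** $Z\in(0,1/p]$ with mean $1$ and density $f_p$. Given $Z$, the $u_i$ are independent Bernoulli variables with mean $pZ$. We assume there are a fixed positive continuous density $f$ on $(0,\infty)$ and a fixed **tail rate** $\kappa\ge0$ such that, as $p\to0$:

- **(Z1)** $f_p/f\to1$ uniformly on $(0,p^{-1/3}]$, and $\mathbb EZ^r\to\int z^rf<\infty$ for $r=1,2,3$.
- **(Z2)** $f(z)\ge c\min(z,1/z)^Ce^{-\kappa z}$ for some $c,C>0$, and $\mathbb Ee^{\kappa'Z}$ stays bounded for each fixed $\kappa'<\kappa$.

Given that a particular feature fires, the load has limiting mean $M=\int z^2f$ and variance $V=\int z^3f-M^2$.

The beta-binomial ensemble of Guo et al. is $pZ\sim{\rm Beta}(\kappa,\kappa(1-p)/p)$. Here $f$ is the Gamma density with shape and rate $\kappa$, whose moments bound those of $Z$ and are their limits. Both assumptions hold, with $M=1+1/\kappa$ and $V=(\kappa+1)/\kappa^2$. For large $\bar E$, the variance of $E=\sum_iu_i$ is $\sigma_E^2\sim\bar E^2/\kappa$.

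Power-law loads have $\kappa=0$. An example is $f(z)\propto(\alpha-1+z)^{-\alpha-1}$ with $\alpha>3$, conditioned on $z\le1/(2p)$ and rescaled to mean $1$.

All results are in the limit

$$
\ell\equiv\log\frac n{\bar E}\to\infty,\qquad \bar E\gg\ell^3,\qquad \bar E\ell\ll m\ll\left(n^2\bar E/\ell\right)^{1/3}. \tag{1}
$$

If $\kappa=0$ we also assume $m\le\bar E^2e^{o(\ell)}$. Here $A\ll B$ means $A/B\to0$, and $A\sim B$ means $A/B\to1$. For $\kappa>0$, taking $n=\bar E^3$ places every regime below inside (1). We write

$$
\sigma^2=\mu\bar E/m
$$

for the crosstalk variance of a random frame at unit load.

A feature whose output is always zero has loss $\mu p$. Fix any $\eta\in(0,1)$. We call feature $i$ **discarded** if $\mathcal L_i>(1-\eta)\mu p$, and **represented** otherwise. Let $D$ and $S$ be these two sets. Our order parameter is

$$
d=p|D|,
$$

the mean number of active discarded features per input.

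A model is **standard** if $w_j=0$ for all $j\in D$. This class contains the ideal partial and full representations, and it places no constraint on the represented vectors. A sequence of models is **optimal** if $\mathcal L\sim\mathcal L_{\rm opt}$.

## 3 Results

Sec. 3.1 treats standard models, Sec. 3.2 gives the unrestricted optimum, and Sec. 3.3 describes the models that reach it. The explanations in this section are informal. Complete proofs are in Appendix A.

### 3.1 Fluctuating activity costs standard models a second logarithm

> **Key result 1:** If discarded features have zero vectors, the best loss is proportional to $\log^2(n/\bar E)$, however the other vectors are arranged.

**Theorem 1.** *Let $\kappa>0$ and $m\gg\bar E\ell^2$. Then*

$$
\inf_{\rm standard}\mathcal L\sim\frac{\sigma_v^2\bar E^2\ell^2}{2\kappa\,nm}. \tag{2}
$$

*This value is reached with equal norms, equal biases and no discarded features.*

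Given the load, the crosstalk $N$ of a random frame satisfies $\mathbb E[e^{N/\theta}\mid Z]\approx e^{Z\sigma^2/(2\theta^2)}$. The average over $Z$ diverges once $\sigma^2/(2\theta^2)$ exceeds $\kappa$. The crosstalk therefore has an exponential tail with decay length $\theta=\sigma/\sqrt{2\kappa}$.

Inactive features outnumber active ones by $1/p=e^\ell$, so the threshold must be about $\ell\theta$. An active feature then has mean squared error $\rho\ell^2\theta^2$, which gives (2). The threshold is set by rare crowded inputs, and it is far too high for typical ones.

A negative mean overlap would raise the effective threshold on crowded inputs. It is ruled out by

$$
\sum_{i,j\in S}w_i\cdot w_j=\Big\|\sum_{i\in S}w_i\Big\|^2\ge0, \tag{3}
$$

in which the diagonal terms are too few to matter.

### 3.2 Discarded features lower the loss by inhibiting the rest

> **Key result 2:** Using discarded features as inhibitors is asymptotically optimal. It removes the second logarithm when $m\ll\bar E^2$, and it produces an $m^{-1/2}$ regime when $m\gg\bar E^2$.

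Eq. (3) does not constrain overlaps between $S$ and $D$. Reserve one hidden coordinate and take

$$
w_i=(\sqrt a\,\hat w_i,\,-\zeta)\quad(i\in S),\qquad w_j=(0,\,g\theta/\zeta)\quad(j\in D), \tag{4}
$$

with nearly orthogonal unit vectors $\hat w_i$ and small $\zeta>0$. Very negative biases silence the outputs of $D$. Each active feature $j\in D$ then lowers every represented preactivation by $g\theta v_j$.

This multiplies $\mathbb E[e^{N/\theta}\mid Z]$ by about $e^{-Zd\psi(g)}$, where

$$
\psi(g)=1-\mathbb Ee^{-gv}\qquad(g\ge0).
$$

The decay length now solves

$$
\frac{\sigma^2}{2\theta^2}=\kappa+d\psi(g). \tag{5}
$$

The mean threshold at load $Z$ is $B+\beta Z$, with $B=\ell\theta$ and $\beta=dg\theta$. After optimizing the gain $a$, the error on an active feature is

$$
Q(B,\beta)=\rho(B+M\beta)^2+V\beta^2 .
$$

The discarded features add $\mu d$ to $n\mathcal L$. This leads to

$$
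R(d)=\frac{\bar E\sigma^2}{2}\inf_{g\ge0}\frac{Q(\ell,dg)}{\kappa+d\psi(g)},\qquad F=\inf_{d\ge0}\big[\mu d+R(d)\big], \tag{6}
$$

where a zero denominator gives $+\infty$. Our main theorem says that no other configuration does better. Define

$$
m_c=\frac{\rho\,\bar E^2\ell^2}{2\kappa^2}, \tag{7}
$$

with $m_c=\infty$ when $\kappa=0$.

**Theorem 2.** *Throughout the limit (1), $\mathcal L_{\rm opt}\sim F/n$. In particular,*

$$
n\mathcal L_{\rm opt}\sim
\begin{cases}
\sigma_v^2\Big(M+\sqrt{M^2+V/\rho}\Big)\dfrac{\bar E^2\ell}{m}, & m\ll\bar E^2,\\[3mm]
\sqrt{2\mu}\,\sigma_v\dfrac{\bar E\ell}{\sqrt m}-\mu\kappa, & \bar E^2\ll m\le m_c,\\[3mm]
\dfrac{\sigma_v^2\bar E^2\ell^2}{2\kappa m}, & m\ge m_c .
\end{cases} \tag{8}
$$

In the first regime, inhibitors cost a negligible part of the loss, and the model measures the load accurately. Where Theorem 1 applies, the gain over every standard model is a factor of order $\ell$. As $M\to1$ and $V\to0$, the prefactor tends to $2\sigma_v^2$, the value Guo et al. predicted for independent features.

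In the second regime, the cost of the inhibitors matters. Leakage comes from crowded inputs on which the inhibitors happen to stay off, an event of conditional probability about $e^{-dZ}$. The model balances a cost proportional to $d$ against an error proportional to $1/(m(\kappa+d))$. For $m\ll m_c$, this balance gives the exponent $-1/2$.

For power-law loads there is no third regime within our range. For example, if $n=\lceil\exp(\log^2\bar E)\rceil$, then

$$
\mathcal L_{\rm opt}\sim\sqrt{2\mu}\,\sigma_v\frac{\bar E\ell}{n\sqrt m}\qquad\text{for }\bar E^2\ll m\le\bar E^A,
$$

for every fixed $A>2$. Correlations alone thus change the width exponent, even though all features have the same frequency and importance.

### 3.3 Inhibition ends at a quadratic critical width

> **Key result 3:** Every optimal model discards features below the width $m_c\propto\bar E^2\log^2(n/\bar E)$. The order parameter vanishes continuously at $m_c$. Between $\bar E^2$ and $m_c$, the longest vectors belong to discarded features.

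Let $\Delta=\bar E\ell\sqrt{\rho/(2m)}$. When $\kappa>0$, this equals $\kappa\sqrt{m_c/m}$.

**Theorem 3.** *Every optimal sequence has the following properties.*

*(a) If $m\ll\bar E^2$, then $\ell\ll d\ll\bar E^2\ell/m$. If $m\gg\bar E^2$, then*

$$
d=[\Delta-\kappa]_++o(\Delta). \tag{9}
$$

*(b) The vectors of represented features have bounded norms.*

*(c) If $\limsup m/m_c<1$, then eventually $\sum_{j\in D}w_j\ne0$, so the model is not standard. If also $\liminf m/\bar E^2>0$, then for some $c>0$,*

$$
\Big\|\frac1{|D|}\sum_{j\in D}w_j\Big\|^2\ge c\,\frac{m^{1/4}}{\ell^{3/2}}\to\infty. \tag{10}
$$

At fixed $m/m_c$, Eq. (9) gives $d\to\kappa\big[\sqrt{m_c/m}-1\big]_+$. Together with Theorems 1 and 2, this shows that a full representation can be optimal exactly when $m/m_c\ge1$. For the beta-binomial ensemble with $v\sim\mathcal U[0,2]$,

$$
m_c\sim\frac{\sigma_E^4}{8\bar E^2}\log^2\frac n{\bar E}.
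$$

This transition differs from the one found by Guo et al., where the represented fraction reaches one. Here the discarded fraction $d/\bar E$ tends to zero on both sides, yet the discarded features control the leading term of the loss below $m_c$. By (10), they also cannot be identified by looking for short vectors.

## 4 Related works

The model is due to Elhage et al. (2022). Cowsik et al. (2024) analyzed independent features under a permutation-symmetric ansatz, and Liu et al. (2025) connected superposition to inverse-width scaling. The closest work is Guo et al. (2026). We take from it the exchangeable ensemble and the competition between representing and discarding a feature. Prieto et al. (2026) showed that correlations can make interference constructive, so that co-occurring features reinforce each other. In our setting the useful interference is inhibitory, and it comes from features that are not reconstructed.

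Among rigorous results, Basu Roy Chowdhury and Weiner (2026) bound the optimal loss reduction for power activations without biases, tightly up to constants for very sparse independent inputs. Ivanitskiy et al. (2026) prove recovery guarantees for the ReLU model with independent or worst-case supports. Their worst-case guarantees for Gaussian and equiangular frames also involve a width quadratic in the sparsity, which there comes from adversarial supports. Our results concern the global minimum of the expected ReLU loss and identify its leading constant.

Activity-dependent inhibition is an old idea in associative memory (Marr, 1971; Golomb et al., 1990), and top-$k$ autoencoders use an input-dependent threshold (Makhzani and Frey, 2013). In those models the mechanism is part of the architecture. Here it follows from minimizing the loss. Our proof uses the bound of Welch (1974), the positivity of power sums of inner products familiar from spherical codes (Delsarte et al., 1977), the concentration inequality of Esseen (1966), and the exponential change of measure of ruin theory (Asmussen and Albrecher, 2010).

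## 5 Discussion

Under fluctuating activity, each feature carries some information about how noisy the other readouts are. A tied model can use that information for collective inhibition only by giving up the features that supply it. As the width grows, crosstalk becomes cheaper while the cost of a discarded feature stays fixed. The two balance at $m_c$.

Our results have several limitations. They are asymptotic, and they do not cover widths outside (1) or fluctuations $\sigma_E\ll\bar E$. The experiments of Guo et al. at $\bar E=20$ are far from this limit. Above $m_c$ we prove $d\to0$, which does not imply that $D$ is exactly empty. We have run no experiments, and we do not know whether gradient descent finds these solutions, especially with weight decay.

Language models contain high-norm neurons whose role is mainly regulatory (Stolfo et al., 2024). We do not claim that they arise by this mechanism. The toy model does show that such units can be forced by optimality alone, even when all input features are statistically identical.

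## A Theoretical analysis

Positive constants $c,C$ may depend on the input laws and on $\eta$. A small parameter $\varepsilon\in(0,1/2)$ is held fixed while the limit (1) is taken, and $C_\varepsilon$ may also depend on it. Estimates hold for large $n$, uniformly in the feature index. We write $K_{ij}=w_i\cdot w_j$. From (1),

$$
\sigma^2\ell\to0,\qquad p\sqrt\ell\ll\sigma^3. \tag{11}
$$

### A.1 Asymptotic behavior of the variational problem

The function $\psi$ is increasing and concave, with $\psi(0)=0$, $\psi'(0)=1$ and $\psi(\infty)=1$. At fixed $x=dg$, the quantity $d\psi(x/d)$ is nondecreasing in $d$. Hence $R$ is nonincreasing.

Using $\psi(g)\le1$ and $\psi(g)\le g$ in turn gives

$$
R(d)\ge\frac{\mu\Delta^2}{\kappa+d},\qquad R(d)\ge\frac{\bar E\sigma^2}{2}\inf_{x\ge0}\frac{Q(\ell,x)}{\kappa+x}\sim\rho\bar E\sigma^2\ell\Big(M+\sqrt{M^2+V/\rho}\Big). \tag{12}
$$

For the last step, rescale $x$ by $\ell$ and minimize $Q(1,x)/x=\rho/x+2\rho M+(\rho M^2+V)x$. Nearly minimizing values of $x$ in (12) are of order $\ell$.

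The choice $d=\ell$, $g=1$ gives an upper bound, so

$$
c\bar E\sigma^2\ell\le F\le C\ell(1+\bar E\sigma^2). \tag{13}
$$

If $\kappa>0$, we also have $F\le R(0)=\mu\Delta^2/\kappa=O(\bar E\sigma^2\ell^2)$. Using the extra assumption on $m$ when $\kappa=0$, we obtain in all cases

$$
F/\bar E\to0,\qquad F/(\bar E\sigma^2)=e^{o(\ell)}. \tag{14}
$$

**Lemma 1.** *$F$ has the asymptotics in (8). Any sequence $d$ with $\mu d+R(d)\sim F$ satisfies the conclusions of Theorem 3(a).*

*Proof.* First let $m\ll\bar E^2$, so that $\bar E\sigma^2\to\infty$. Choose $\ell\ll d\ll\bar E\sigma^2\ell$, and let $dg$ be the minimizing $x$ in (12). Then $g\to0$ and $\psi(g)\sim g$. The second bound in (12) is attained asymptotically, and $\mu d$ is negligible.

Conversely, if $\mu d+R(d)\sim F$, that bound forces $d=o(F)$. Suppose $d=O(\ell)$ along a subsequence. A nearly minimizing $g$ has $dg$ of order $\ell$, so $g\ge c$ and $\psi(g)\le(1-c')g$. This loses a constant factor in (12), a contradiction.

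Now let $m\gg\bar E^2$, so that $\Delta\ll\ell$. By (12),

$$
F\ge\mu\min_{d\ge0}\Big[d+\frac{\Delta^2}{\kappa+d}\Big].
$$

The minimizer is $d_*=[\Delta-\kappa]_+$. Taking $d=d_*$ and $g\to\infty$ with $d_*g\ll\ell$ attains this bound asymptotically. Its value is $\mu(2\Delta-\kappa)$ if $\Delta\ge\kappa$, and $\mu\Delta^2/\kappa$ otherwise.

In the first case, the bracket exceeds its minimum by $(\kappa+d-\Delta)^2/(\kappa+d)$. In the second, it does so by at least $d^2/(\kappa+d)$. Requiring this excess to be $o(F)$ gives (9). ∎

### A.2 Loss of the inhibitory configuration

**Proposition 2.** *Let $d<\bar E$ be a nonnegative integer multiple of $p$, and let $0\le g\le\sqrt\ell$. Suppose $0<\kappa+d\psi(g)=O(\ell)$. Define $\theta$ by (5), and suppose $t^2\equiv\theta^2Q(\ell,dg)\to0$. Then there is a model in which $d/p$ features have zero output and every other feature has $\mathcal L_i\le(1+o(1))pt^2$.*

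*Proof.* We first choose $r=n-d/p$ unit vectors $\hat w_i\in\mathbb R^{m-1}$ whose overlaps $c_{ij}$ satisfy, for every $i$,

$$
\Big|\sum_{j\ne i}c_{ij}\Big|\le2,\qquad \sum_{j\ne i}c_{ij}^2\le(1+o(1))\frac nm,\qquad \max_{j\ne i}c_{ij}\le\sqrt{\frac{6\log n}{m-1}}.
$$

Take $\lceil r/2\rceil$ independent normalized random sign vectors and their negatives, dropping one vector if $r$ is odd. The first bound is automatic. The other two hold with probability tending to one, by Bernstein's and Hoeffding's inequalities respectively and a union bound.

Use the configuration (4), with

$$
\beta=dg\theta,\qquad B=(1+\varepsilon)\ell\theta,\qquad a=1+(B+M\beta)/\mu .
$$

Give the first $r$ features bias $-B$. Inputs are bounded, so finite biases silence the others. The losses of the first $r$ features are continuous as $\zeta\to0$. It therefore suffices to bound them with the limiting overlaps $ac_{ij}$ and $-g\theta$.

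Note that $B,\beta=O(t)$ and $a\to1$. Also $t^2\ge c\sigma^2\ell$ by (12). Let $N=\sum_{j\ne i}K_{ij}x_j$.

*Inactive inputs.* Put $\lambda=1/((1+\varepsilon)\theta)$. We have $\lambda^2=O(\ell m/\bar E)$ and $\ell\log n\ll\bar E$, so $\lambda\max_{j\ne i}[c_{ij}]_+\to0$. For $x\le o(1)$, we have $e^x-1\le x+(1+o(1))x^2/2$. Hence $\mathbb E[e^{\lambda N}\mid Z]\le e^{Z\Lambda}$, where

$$
\Lambda=2ap\lambda+(1+o(1))\frac{\sigma^2\lambda^2}2-d\psi\Big(\frac g{1+\varepsilon}\Big)\le\frac{\kappa}{1+\varepsilon}.
$$

The inequality uses $p\ll\sigma^2\lambda$, Eq. (5), and $\psi(g/(1+\varepsilon))\ge\psi(g)/(1+\varepsilon)$. By (Z2), or trivially if $\kappa=0$, we get $\mathbb Ee^{\lambda N}\le C_\varepsilon$. Since $[x]_+^2\le e^x$ and $\lambda B=\ell$,

$$
\mathbb E[N-B]_+^2\le C_\varepsilon\theta^2p=o(pt^2).
$$

*Active inputs.* Removing the ReLU can only increase the error, because $v_i\ge0$. Given $Z$, the crosstalk has mean $-\beta Z+O(pZ)$ and variance at most $CZ(\sigma^2+\beta g\theta)=o(t^2)Z$. The mean squared error given $u_i=1$ is therefore at most

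$$
\mathbb E\big[((a-1)v_i-B-\beta Z)^2\mid u_i=1\big]+o(t^2)=Q(B,\beta)+o(t^2).
$$

Finally $Q(B,\beta)\le(1+\varepsilon)^2t^2$. Let $\varepsilon$ decrease to zero slowly. ∎

### A.3 Constraints on a single represented feature

We now consider an arbitrary model. For $i\in S$, put

$$
e_i=\sqrt{\mathcal L_i/p},\qquad a_i=K_{ii},\qquad B_i=-b_i,\qquad N_i=\sum_{j\ne i}K_{ij}x_j .
$$

Let $\tilde K_{ij}$ be $K_{ij}$ clipped to $[-T,T]$, where the constant $T\ge1$ is chosen below. Define

$$
\beta_i=-p\sum_{j\ne i}\tilde K_{ij},\qquad q_i=p\sum_{j\ne i}\tilde K_{ij}^2 .
$$

**Lemma 3.** *For a suitable $T$, every $i\in S$ satisfies:*

1. *$a_i\le T$ and $|a_i-1|+|B_i|+|\beta_i|+\sqrt{q_i}\le Ce_i$.*
2. *$B_i\ge-2\varepsilon e_i$, and $K_{ij}\le Ce_i$ for all $j\ne i$.*
3. *$\sqrt{Q(B_i,\beta_i)}\le(1+C\varepsilon)e_i+C_\varepsilon e_i^2$.*

*Proof.* We drop the index $i$. Let $\mathbb P^*$ and $\mathbb E^*$ denote conditioning on $u_i=1$. This changes the load density to $zf_p(z)$ and leaves the law of the other features given $Z$ unchanged.

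Put $\tilde N=\sum_{j\ne i}\tilde K_{ij}x_j$ and $\xi=\tilde N+\beta Z$. Let $\Omega$ be the event that no $j\ne i$ with $|K_{ij}|>T$ is active. Then $N=\tilde N$ on $\Omega$, and

$$
\mathbb E[\xi\mid Z]=0,\qquad \mathbb E[\xi^2\mid Z]\le\mu Zq,\qquad \mathbb P(\Omega^c\mid Z)\le Zq. \tag{15}
$$

Because $v$ has a density, $1-\mathbb E\cos(\omega v)\ge c\min(1,\omega^2)$. Also $|1-P+P\chi|^2\le1-2P(1-P)(1-{\rm Re}\,\chi)$ for $P\in[0,1]$ and $|\chi|\le1$. Multiplying over $j$ gives, for $|\omega|\le1$ and $pz\le1/2$,

$$
\big|\mathbb E[e^{\mathrm i\omega N}\mid Z=z]\big|\le e^{-cz\omega^2q}. \tag{16}
$$

The same bound holds for $\tilde N$.

*Step 1: the parameters are bounded.* Let $v_+$ be an upper bound for $v$. Since $i\in S$, we have $\mathbb E^*[2vy-y^2]\ge\eta\mu$. The integrand is at most $v_+^2$, and it is positive only if $0<y<2v_+$. Hence

$$
\mathbb P^*(0<av+N-B<2v_+)\ge c_0\equiv\eta\mu/v_+^2 .
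$$

Choose $T$ so that, whenever $|K|>T$, the variable $Kv$ lies in any given interval of length $2v_+$ with probability at most $c_0/2$. This is possible because $v$ has a bounded density. It follows that $a\le T$.

On $\Omega^c$, we apply the same bound to the strength of one active feature with a large overlap. Thus $\Omega^c$ contributes at most $c_0/2$ to the probability above, and

$$
\mathbb P^*(|\tilde N-B|\le C)\ge c_0/2 .
$$

By (Z1), there is a fixed compact interval $I\subset(0,\infty)$ with $\mathbb P^*(Z\notin I)\le c_0/8$. Esseen's inequality states that every real random variable $X$ satisfies

$$
\sup_x\mathbb P(x\le X\le x+1)\le C\int_{-1}^1|\mathbb Ee^{\mathrm i\omega X}|\,d\omega .
$$

Applying it conditionally on each $Z\in I$ and using (16) gives $3c_0/8\le C/\sqrt q$. So $q\le C$.

Chebyshev's inequality and (15) now give $\mathbb P^*(Z\in I,\ |B+\beta Z|\le C')\ge c_0/4$. The load density is bounded on $I$, so $|B+\beta z|\le C'$ on a subinterval of $I$ of length at least $c$. Therefore $|B|+|\beta|\le C$.

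*Step 2: the parameters are $O(e)$.* Put $U=(a-1)v+N-B$ and $A=(a-1)v-B-\beta Z$. Then $U=A+\xi$ on $\Omega$. On active inputs,

$$
|y-v|\ge\min(|U|,v). \tag{17}
$$

Consider the event $\mathcal B=\{v\ge1,\ 1\le Z\le2\}$, whose probability is bounded below. We have $\min(1,U^2)\ge(1-\cos U)/2$. With (16), (17) and $q\le C$, this gives

$$
e^2\ge\mathbb E^*[\min(1,U^2);\mathcal B]\ge c\,(1-\exp(-cq))\ge c'q .
$$

Next, $\min(1,A^2)\le2\min(1,U^2)+2\xi^2+\mathbf 1_{\Omega^c}$, and $A$ is bounded on $\mathcal B$ by Step 1. Hence $\mathbb E^*[A^2;\mathcal B]\le Ce^2$. The second-moment matrix of $(1,v,Z)$ on $\mathcal B$ converges to a positive definite matrix. This proves part 1. If $e=0$, parts 2 and 3 follow at once, so assume $e>0$.

*Step 3: quiet inputs.* Let $N'$ be $N$, or $N$ with one term omitted. Omitting a term changes $\beta$ by at most $\sqrt{pq}$. By (15) and part 1, for $z\le1$,

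$$
\mathbb P(|N'|>\varepsilon e\mid Z=z)\le Cz/\varepsilon^2 . \tag{18}
$$

Suppose $B<-2\varepsilon e$. By (18) at small loads, the event $\{u_i=0,\ y\ge\varepsilon e\}$ has probability bounded below by a constant depending on $\varepsilon$. This contradicts $\mathcal L_i=pe^2$ as $p\to0$.

Now suppose $K_{ij}>0$. Omit term $j$ and use (18) with $1/4$ in place of $\varepsilon$. With probability at least $cp$, we have $u_i=0$, $u_j=1$, $v_j\ge1$ and $|N'|\le e$. Thus $pe^2\ge cp\,[K_{ij}-Ce]_+^2$, which proves part 2.

*Step 4: the sharp error.* By (Z1), we can choose $r=r(\varepsilon)>0$ so that $\mathcal R=\{v\ge r,\ Z\le1/r\}$ satisfies $\mathbb E^*[(1+Z)^2;\mathcal R^c]\le\varepsilon$. Since $|A|\le Ce(1+Z)$, we have $\mathbb E^*[A^2;\mathcal R^c]\le C\varepsilon e^2$.

If $e$ exceeds a positive constant depending on $\varepsilon$, part 3 follows from part 1. Otherwise $|A|\le\varepsilon v$ on $\mathcal R$. There,

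$$
\min(|A+\xi|,v)^2\ge A^2+2A\xi-2\varepsilon^2\xi^2,
$$

because the right side is at most $(A+\xi)^2$ and also at most $A^2+A^2/(2\varepsilon^2)\le v^2$.

Integrate this over $\mathcal R\cap\Omega$ and use (17). We have $\mathbb E^*[A\xi;\mathcal R]=0$. By (15) and Cauchy–Schwarz, $\mathbb E^*[A^2+2|A\xi|;\mathcal R\cap\Omega^c]\le C_\varepsilon e^3$. Therefore

$$
e^2\ge\mathbb E^*A^2-C\varepsilon e^2-C_\varepsilon e^3 .
$$

Minimizing over $a$ gives $\mathbb E^*A^2\ge Q(B,\beta)-o(e^2)$, and part 3 follows. ∎

### A.4 The tail of the crosstalk

The next lemma is a converse to the exponential bound in Sec. A.2. It holds for general arrays of overlaps.

**Lemma 4.** *Let $J_j$, for $j\ne i$, be independent bounded random variables, independent of $(Z,u)$. Suppose that $J_j\le C\log\ell$ and $p\sum_j\mathbb E\min(1,J_j^2)\le\ell^C$. Let $e^{-o(\ell)}\le\delta\le1$. If*

$$
p\sum_j\mathbb E(e^{J_j}-1)\ge\kappa+\delta,
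$$

*then, uniformly for $0\le h\le\ell$,*

$$
\mathbb P\Big(u_i=0,\ \sum_ju_jJ_j\ge h\Big)\ge e^{-h-o(\ell)}.
$$

*Proof.* Multiplying all $J_j$ by a factor in $(0,1]$ preserves the two bounds and shrinks the event. We may therefore assume that the displayed sum equals $k\equiv\kappa+\delta$.

Put $X=\sum_ju_jJ_j$ and $\Gamma=p\sum_j\mathbb E[J_je^{J_j}]$. The function $G(x)=xe^x-e^x+1$ is nonnegative and satisfies $x^2e^x\le(2+[x]_+)G(x)$. For $x\le0$, this follows from $G(x)=x^2\int_0^1re^{rx}dr$. For $x\ge0$, it is the inequality $(x-2)e^x+x+2\ge0$.

Also $G(x)\le\ell^{O(1)}\min(1,x^2)$ for $x\le C\log\ell$. Since $\Gamma-k=p\sum_j\mathbb EG(J_j)$, we obtain

$$
\delta\le\Gamma\le\ell^{O(1)},\qquad p\sum_j\mathbb E[J_j^2e^{J_j}]=O(\Gamma\log\ell). \tag{19}
$$

Let $s=\ell^{2/3}$, and consider loads $z$ with $h+s\le z\Gamma\le h+s+1$. They form an interval of length at least $\ell^{-O(1)}$ inside $[\ell^{-O(1)},e^{o(\ell)}]$.

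Both $|\mathbb E(e^{J_j}-1)|$ and $|\mathbb E J_je^{J_j}|$ are at most $\ell^{O(1)}\mathbb E\min(1,|J_j|)$. The second-order terms in $pz$ below therefore sum to $O(pz^2\ell^{O(1)})=o(1)$. In particular,

$$
\mathbb E[e^X\mid Z=z]=\prod_j\big(1+pz\,\mathbb E(e^{J_j}-1)\big)=e^{kz+o(1)} .
$$

Tilt the conditional law by $e^X$. The summands stay independent, and $X$ has mean

$$
\sum_j\frac{pz\,\mathbb EJ_je^{J_j}}{1+pz\,\mathbb E(e^{J_j}-1)}=z\Gamma+o(1).
$$

By (19), its variance is $O(\ell\log\ell)=o(s^2)$. So $X\in[h,h+3s]$ with tilted probability at least $1/2$. Undoing the tilt gives

$$
\mathbb P(X\ge h\mid Z=z)\ge\tfrac12e^{kz-h-3s+o(1)} .
$$

On this interval, (Z1) and (Z2) give $(1-pz)f_p(z)\ge e^{-\kappa z-o(\ell)}$. Integrating over $z$ proves the lemma. ∎

Different features may use different thresholds, so we also need to compare exponential moments at different scales. Define

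$$
\phi(x)=\begin{cases}e^x-1,&x\le0,\\ x+x^2/2+x^3/6,&x\ge0.\end{cases}
$$

**Lemma 5.** *For real $K$ and $\theta,\theta'>0$,*

$$
\frac{\theta\phi(K/\theta)+\theta'\phi(K/\theta')}2\ge K+\frac{K^2}{2\sqrt{\theta\theta'}}+\frac{K^3}{6\theta\theta'} .
$$

*Proof.* For $K\ge0$, apply the arithmetic–geometric mean inequality to each term.

For $K<0$, write $\theta\phi(K/\theta)=K+|K|\,h(|K|/\theta)$, where $h(x)=1-\int_0^1e^{-xr}dr$. Jensen's inequality gives $h'(x)=\int_0^1re^{-xr}dr\ge\frac12e^{-2x/3}$. Hence $h(x)\ge\frac34(1-e^{-2x/3})$.

Put $s=2|K|/(3\sqrt{\theta\theta'})$. It now suffices to prove

$$
\exp(-se^\tau)+\exp(-se^{-\tau})\le2-2s+s^2\qquad(\tau\ge0).
$$

The derivative of the left side has the sign of $s\sinh\tau-\tau$. This changes sign at most once, from negative to positive. The left side is thus at most $\max(2e^{-s},1)$, and both values are at most $2-2s+s^2$. ∎

### A.5 Lower bound for arbitrary weights

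Let $h_S=\sum_{i\in S}w_i$ and $h_D=\sum_{j\in D}w_j$. Angle brackets denote averages over $i\in S$.

**Proposition 6.** *Consider any sequence of models, and put $t^2=\max(\mathcal L/p,\ \sigma^2\ell)$. Suppose $t\to0$ and $t/\sigma=e^{o(\ell)}$. Then, for every fixed $e_0>0$,*

$$
\sum_{i\in S:\ e_i\le e_0}\mathcal L_i\ge R(d)-o(\bar Et^2). \tag{20}
$$

*Moreover, for each $\varepsilon$ there is $\bar\theta>0$ such that*

$$
\rho\ell^2\bar\theta^2\le\frac{\mathcal L}{p}+C\varepsilon t^2,\qquad (1-o(1))\frac{\sigma^2}{2\bar\theta}-\kappa\bar\theta\le\frac{p\|h_D\|^2}{4|S|}. \tag{21}
$$

*Proof.* Markov's inequality gives $|S|\sim n$, so $\langle e_i^2\rangle\le(1+o(1))t^2$. Define

$$
\theta_i=\frac{(1+\varepsilon)[B_i]_++\varepsilon(e_i+t)}{\ell},\qquad \bar\theta=\langle\theta_i\rangle,\qquad\bar\beta=\langle\beta_i\rangle,\qquad \delta=\frac{\sigma^2}{t^2}.
$$

By Lemma 3,

$$
\frac{\varepsilon t}\ell\le\theta_i\le\frac C\ell,\qquad\bar\theta\le\frac{Ct}\ell,\qquad|\ell\theta_i-B_i|\le C\varepsilon(e_i+t). \tag{22}
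$$

*Step 1: small leakage bounds an exponential moment.* We claim that every $i\in S$ satisfies

$$
p\sum_{j\ne i}\mathbb E\,\phi(K_{ij}v/\theta_i)\le\kappa+\delta. \tag{23}
$$

Put $J_j=\log(1+\phi(K_{ij}v_j/\theta_i))$. Then $J_j\le K_{ij}v_j/\theta_i$ and $|J_j|\le|K_{ij}|v_j/\theta_i$. By Lemma 3, $K_{ij}/\theta_i\le C_\varepsilon\ell$, so $J_j\le C\log\ell$. Also

$$
p\sum_j\mathbb E\min(1,J_j^2)\le Cq_i/\theta_i^2\le C_\varepsilon\ell^2 .
$$

If (23) fails, apply Lemma 4 with $h=[B_i]_+/\theta_i+1\le\ell/(1+\varepsilon)+1$. It shows that $u_i=0$ and $y_i\ge\theta_i$ with probability at least $e^{-\ell/(1+\varepsilon)-o(\ell)}$. But $\mathcal L_i=pe_i^2\le e^{-\ell}(\ell\theta_i/\varepsilon)^2$, a contradiction.

*Step 2: overlaps among represented features.* Apply Lemma 5 with $K=K_{ij}v$, average over $v$, and sum over all $i,j\in S$. The three resulting sums are

$$
\sum_{i,j}K_{ij}=\|h_S\|^2,\qquad \sum_{i,j}\frac{K_{ij}^3}{\theta_i\theta_j}=\Big\|\sum_i\frac{w_i^{\otimes3}}{\theta_i}\Big\|^2\ge0,
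$$

$$
\sum_{i,j}\frac{K_{ij}^2}{\sqrt{\theta_i\theta_j}}=\Big\|\sum_i\frac{w_iw_i^T}{\sqrt{\theta_i}}\Big\|_F^2\ge\frac{|S|^2}m\big\langle a_i\theta_i^{-1/2}\big\rangle^2\ge(1-o(1))\frac{|S|^2}{m\bar\theta}.
$$

The first inequality in the last line is Cauchy–Schwarz for the trace of an $m\times m$ matrix. The second is Hölder's inequality, $\langle a_i\theta_i^{-1/2}\rangle^2\bar\theta\ge\langle a_i^{2/3}\rangle^3$, together with $\langle|a_i-1|\rangle=O(t)$.

Multiply (23) by $\theta_i$ and average over $S$. Inserting the diagonal terms $i=j$ costs at most $C_\varepsilon p\ell^2/t^2$. This cost and $\delta\bar\theta$ are both $o(\sigma^2\ell/t)$, by (11), (22) and $t\ge\sigma\sqrt\ell$. They are therefore $o(\sigma^2/\bar\theta)$.

Extend $\psi$ by $\psi(g)=g$ for $g<0$. The extension is increasing, concave and $1$-Lipschitz, and $-\mathbb E\phi(xv)\le\psi(-x)$ for all $x$. With $Y=p\|h_S\|^2/|S|\ge0$, we obtain

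$$
(1-o(1))\frac{\sigma^2}{2\bar\theta}\le\kappa\bar\theta-Y+p\sum_{j\in D}\big\langle\theta_i\,\psi(-K_{ij}/\theta_i)\big\rangle. \tag{24}
$$

Since $\psi(g)\le g$ and $-\|h_S\|^2-h_S\cdot h_D\le\|h_D\|^2/4$, the second part of (21) follows.

*Step 3: inhibition by discarded features.* For $i\in S$ and $j\in D$,

$$
\psi(-K_{ij}/\theta_i)\le(1+\varepsilon)\,\psi\Big(\frac{-\tilde K_{ij}}{(1+\varepsilon)\theta_i}\Big).
$$

If $K_{ij}\ge-T$, this follows from monotonicity and concavity. If $K_{ij}<-T$, the right side exceeds $1$ because $\theta_i\le C/\ell$.

Put $\beta^D=-p\sum_{j\in D}\langle\tilde K_{ij}\rangle$ and

$$
H(x)=(1+\varepsilon)d\bar\theta\;\psi\Big(\frac{x}{(1+\varepsilon)d\bar\theta}\Big),
$$

with $H(x)=\min(x,0)$ if $d=0$. The map $(\theta,x)\mapsto\theta\psi(x/\theta)$ is jointly concave. By Jensen's inequality, the last sum in (24) is at most $H(\beta^D)$.

Overlaps inside $S$ are not clipped, since $a_i\le T$ on $S$. Hence $\bar\beta=\beta^D-Y+p\langle a_i\rangle\ge\beta^D-Y$. As $H$ is nondecreasing and $1$-Lipschitz, $H(\beta^D)-Y\le H(\bar\beta)$. Thus

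$$
(1-o(1))\frac{\sigma^2}{2\bar\theta}\le\kappa\bar\theta+H(\bar\beta). \tag{25}
$$

Since $H(x)\le x$, this implies $\bar\beta\ge-\kappa\bar\theta$, so $[\bar\beta]_+=\bar\beta+o(t)$.

Set $g=[\bar\beta]_+/((1+\varepsilon)d\bar\theta)$, or $g=0$ if $d=0$. Then (25) gives

$$
\bar\theta^2\ge\frac{(1-o(1))\,\sigma^2}{2(1+\varepsilon)(\kappa+d\psi(g))}.
$$

The form $Q$ increases in each argument on the positive quadrant. Therefore

$$
Q(\ell\bar\theta,[\bar\beta]_+)\ge\bar\theta^2Q(\ell,dg)\ge\frac{1-o(1)}{1+\varepsilon}\,\frac{R(d)}{\bar E}. \tag{26}
$$

*Step 4: the cost on active inputs.* The function $\sqrt Q$ is a norm. The triangle inequality, Eq. (22) and part 3 of Lemma 3 give

$$
\sqrt{Q(\ell\bar\theta,[\bar\beta]_+)}\le\langle e_i\rangle+C\varepsilon t\le\big\langle e_i^2\mathbf 1_{e_i\le e_0}\big\rangle^{1/2}+C'\varepsilon t. \tag{27}
$$

Here we absorbed $C_\varepsilon\langle e_i^2\rangle$ and $\langle e_i\mathbf 1_{e_i>e_0}\rangle\le\langle e_i^2\rangle/e_0$, both of which are $o(t)$.

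Since $Q(\ell\bar\theta,[\bar\beta]_+)\ge\rho\ell^2\bar\theta^2$, Eq. (27) gives the first part of (21). Combining (26) with (27) and letting $\varepsilon\to0$ gives (20). ∎

### A.6 Proofs of the theorems

**Proof of Theorem 1.** The right side of (2) is $R(0)/n$, and $R(0)/\bar E=O(\sigma^2\ell^2)\to0$. Proposition 2 with $d=0$ attains this value with equal norms and biases. In that model every $\mathcal L_i$ is $o(p)$, so no feature is discarded.

For the lower bound, take standard models with $n\mathcal L\le2R(0)$. Proposition 6 applies, with $\bar Et^2=O(R(0))$ and $h_D=0$. The second part of (21) gives $\bar\theta^2\ge(1-o(1))\sigma^2/(2\kappa)$. The first part then gives $n\mathcal L\ge(1-C\varepsilon-o(1))R(0)$. ∎

**Proof of Theorem 2.** Choose $(d,g)$ whose value in (6) is $(1+o(1))F$. Replace $g$ by $\min(g,\sqrt\ell)$. Then round $d$ up to a multiple of $p$, keeping $dg$ fixed. Since $\psi(\sqrt\ell)\to1$ and $p=o(F)$, the value is still $(1+o(1))F$.

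Let $k=d\psi(g)$. Both $d$ and $dg$ are at least $k$. If $k\ge\kappa$, the value is therefore at least $ck(1+\bar E\sigma^2)$, and (13) gives $k=O(\ell)$. Together with (14), this verifies the hypotheses of Proposition 2. Hence $n\mathcal L_{\rm opt}\le(1+o(1))F$.

Now take an optimal sequence. By (13) and (14), Proposition 6 applies with $\bar Et^2=O(F)$. Adding the losses of the discarded features to (20) gives

$$
n\mathcal L\ge(1-\eta)\mu d+R(d)-o(F)\ge(1-\eta-o(1))F .
$$

The loss does not depend on $\eta$, so $n\mathcal L_{\rm opt}\sim F$. Lemma 1 gives (8). ∎

**Proof of Theorem 3.** (a) Take a small fixed $\eta'<\eta$, and let $d'\le d$ be the order parameter defined with $\eta'$. Apply (20) with $\eta'$ and $e_0^2=(1-\eta)\mu$. Counting the remaining features separately gives

$$
(1+o(1))F\ge(1-\eta')\big[\mu d'+R(d')\big]+(1-\eta)\mu(d-d').
$$

The bracket is at least $F$. Hence $d-d'\le(C\eta'+o(1))F$, and the bracket is at most $(1+C\eta'+o(1))F$, with $C$ independent of $\eta'$. Since $R$ is nonincreasing and $\eta'$ is arbitrary, $\mu d+R(d)\sim F$. Lemma 1 now gives (a).

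(b) This is part 1 of Lemma 3.

(c) Here constants may also depend on the limits in the hypotheses. Suppose first that $\kappa>0$. Evaluate (6) at constants $d_1,g_1$ and use $R(0)=\mu\kappa m_c/m$:

$$
\frac F{R(0)}\le\frac m{m_c}\frac{d_1}\kappa+\frac{\kappa}{\kappa+d_1\psi(g_1)}+o(1).
$$

Choose $g_1$ with $\psi(g_1)>\limsup m/m_c$, and then choose $d_1$ small. This gives $F\le(1-c)R(0)$. For a small fixed $\varepsilon$, the first part of (21) then gives $\kappa\bar\theta^2\le(1-c')\sigma^2/2$. This last inequality is trivial when $\kappa=0$.

In both cases, the second part of (21) and $\bar\theta\le Ct/\ell$ give

$$
\|h_D\|^2\ge c\,\frac np\,\frac{\sigma^2\ell}{t}>0 .
$$

If also $\liminf m/\bar E^2>0$, then $\Delta=O(\ell)$. Evaluating (6) at $(\Delta,1)$ gives $F=O(\Delta)$. Thus $d=O(\Delta)$ and $t^2=O(\Delta/\bar E)$. Since $\Delta^2$ is a constant multiple of $\bar E\sigma^2\ell^2$,

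$$
\Big\|\frac{h_D}{|D|}\Big\|^2=\frac{p^2\|h_D\|^2}{d^2}\ge c\,\frac{\bar E\sigma^2\ell}{t\,\Delta^2}\ge\frac{c'}{\ell t}\ge c''\,\frac{m^{1/4}}{\ell^{3/2}} .
$$

This diverges because $m\ge c\bar E^2\gg\ell^6$. ∎
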